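\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{\Large Variable Clustering with Half a Variable per Factor:\\ A Sharp Threshold via Robust Nodewise Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many variables per factor are needed to recover the clusters of a multi-factor block model with Gaussian loadings, strongly correlated factors, and unknown, unequal idiosyncratic variances. The threshold is one half. Above it, a robust nodewise regression recovers the clusters exactly in polynomial time. The factor spaces may be almost identical, and at a fixed signal-to-noise ratio a nearly linear number of observations suffices. Below it, there are models in which no method does appreciably better than guessing, even when given the population covariance matrix.
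\end{abstract}

\section{Introduction}

Large panels of asset returns or gene expression levels often consist of groups of variables that respond to the same unobserved forces. \emph{Variable clustering} is the task of finding these groups from $n$ observations of a random vector $X=(X_1,\ldots,X_d)$.

When each group is driven by one latent factor, sharp recovery guarantees are available \citep{Bunea2020}. In the multi-factor block model \citep{Ando2017}, the $k$-th group has $m_k$ variables and $d_k$ factors, and factors of different groups may be correlated. \citet{WXZ} treat this model as a subspace clustering problem under the assumption $m_k>d_k$. They point out three obstacles to sparse nodewise regression: the true coefficients are dense, the variables are strongly correlated, and the idiosyncratic variances are unknown and unequal. Their distributionally robust regression performs well in simulations where $d_k$ can be as large as $m_k-1$, but it comes with no recovery guarantee.

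This leaves a basic question open. How many variables per factor are needed when all three obstacles are present? One would expect the answer to be at least one. If $m_k\le d_k$, the variables in a cluster satisfy no linear relation even after the noise is removed, so none of them can be represented by its peers.

We show that the answer is one half. Our contributions are as follows.
\begin{itemize}
\item We introduce a nodewise regression that is robust to arbitrary changes in the idiosyncratic variances. For Gaussian loadings and $m_k\ge(\frac12+\eta)d_k$, with any fixed $\eta>0$, spectral clustering of its coefficients recovers every label. The method solves logarithmically many convex programs. The number of clusters may grow polynomially in $d$, the clusters may share all but a fixed fraction of their factors, and the other factors may be nearly collinear.
\item We prove that the constant $\frac12$ is optimal. If two clusters have $m$ variables and more than $2m$ factors each, recovery can be impossible with unlimited data and computation.
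\end{itemize}

Section~\ref{sec:model} describes the model and earlier work. Section~\ref{sec:method} presents the method, and Section~\ref{sec:theory} states the results and explains the threshold. Proofs are in Appendix~\ref{sec:proofs}.

\section{Multi-Factor Block Model with Random Loadings}\label{sec:model}

\subsection{Problem setup}

Let $G=\{G_1,\ldots,G_K\}$ be an unknown partition of $\{1,\ldots,d\}$, with $K$ known. Write $m_k=|G_k|$ and $m=d/K$. The model is
\[
X_i=\beta_i^\top F^k+U_i,\qquad i\in G_k,
\]
where $F^k\in\R^{d_k}$ and $U_i$ are centered. The $U_i$ are uncorrelated with each other and with the factors. Given the loadings $\beta_i$, the covariance matrix of $X$ is
\[
\Sigma=A\Sigma_FA^\top+\Gamma .
\]
Here $\Sigma_F$ is the covariance matrix of the stacked factors and $\Gamma$ is diagonal. For $i\in G_k$, the $i$-th row of $A$ equals $\beta_i^\top$ in the $k$-th block and zero elsewhere.

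Fix $\alpha\in(0,1]$ and $\eta\in(0,\frac12)$, both arbitrarily small.

\begin{assumption}[Sizes]\label{as:size}
We have $m\ge d^\alpha$, and $(\frac12+\eta)d_k\le m_k\le m/\eta$ for all $k$.
\end{assumption}

\begin{assumption}[Loadings]\label{as:load}
The loadings are independent, with $\beta_i\sim N(0,\frac{s_i}{m}I_{d_k})$ for $i\in G_k$. The scales $s_i\in[\eta,1]$ are deterministic and unknown.
\end{assumption}

\begin{assumption}[Factors and noise]\label{as:fac}
The matrix $\Sigma_F$ is deterministic. There are $\lambda>0$, $\kappa\ge1$, $\gamma\geq0$ and orthogonal projections $E_k\in\R^{d_k\times d_k}$ of rank at least $\eta m$ such that
\[
\lambda\diag(E_1,\ldots,E_K)\preceq\Sigma_F\preceq\kappa\lambda I,\qquad 0\preceq\Gamma\preceq\gamma I .
\]
\end{assumption}

These assumptions imply $\eta m\le d_k\le 2m/\eta$ and $m_k\ge\eta m/2$. Every nonsingular $\Sigma_F$ satisfies the matrix inequality with $E_k=I$, $\lambda$ its least eigenvalue and $\kappa$ its condition number. Singular matrices are allowed too, so there can be global factors and factors shared by several clusters. We only require a fixed fraction of each cluster's factors to have a component of their own, whose variance $\lambda$ may be tiny. The diagonal blocks of $\Sigma_F$ need not be identities, so cluster-specific covariance matrices for the loadings can be absorbed into $\Sigma_F$.

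Assumption~\ref{as:load} is the Gaussian form of the semi-random model of \citet{SC2012}. Some assumption on the loadings is unavoidable. If $m_k\le d_k$ for all $k$, then $A$ can have full row rank, and every covariance matrix is compatible with every partition of the given sizes.

\paragraph{Notation.} We write $D_y$ for the diagonal matrix with diagonal $y$, $\one$ for the all-one vector, and $\circ$ for the entrywise product. The symbol $\norm{\cdot}_q$ denotes the $\ell_q$ norm of a vector and the induced norm of a matrix. Thus $\norm{M}_2$ is the spectral norm and $\norm{M}_\infty$ is the largest absolute row sum. Positive constants $c,C$ depend only on $\alpha$ and $\eta$.

\subsection{A review of recovery guarantees}

Without noise, independent subspaces can be separated by linear algebra when $m_k>d_k$ and the points are in general position \citep{CK1998,EV2013}. One could try to reach this setting by first estimating $\Gamma$ with minimum trace factor analysis. Its success is equivalent to an ellipsoid fitting property \citep{SCPW2012}, whose threshold for random points was recently determined \citep{MW2026,CPTX2026,KS2026}. Applied block by block, this route calls for $m_k-d_k$ of order $\sqrt{m_k}$. It gives nothing when $m_k\le d_k$.

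The theory of \citet{Ando2017} concerns a fixed number of factors and growing clusters. Semi-random guarantees for sparse nodewise regression \citep{SC2012,SEC2014} and correlation thresholding \citep{HB2015} restrict the \emph{affinity} between subspaces, which is the root mean square of the cosines of their principal angles. They require it to be logarithmically small. The former also require more points than dimensions.

The closest result is due to \citet{LG2019}, who showed that spectral clustering can work with fewer points than dimensions. For two subspaces of dimension $r$ and equal noise variances, their error bound holds when $1-\mathrm{aff}^2\gtrsim(\log d/r)^{1/4}$. In Theorem~\ref{thm:main}, recovery is exact, the noise variances are unequal, and $1-\mathrm{aff}^2$ can be as small as $\exp(-m^c)$. The closeness of the subspaces enters the sample size only through $\gamma/\lambda$ and $\log\kappa$.

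\section{Variance-Robust Nodewise Regression}\label{sec:method}

\subsection{A convex formulation}

\citet{WXZ} protect nodewise regression against all perturbations in a Wasserstein ball. We protect it only against changes in the idiosyncratic variances, but allow those changes to have any size. Given a symmetric matrix $S$, such as the sample covariance matrix, and weights $x\in(0,\infty)^d$, consider
\[
\min_{\Omega\succ0}\ \sup_{g\in\R^d}\ \big\{\tr[(S-D_g)\Omega]-\log\det\Omega+x^\top g\big\}.
\]
The first two terms are the Gaussian loss of a precision matrix $\Omega$ after the $i$-th variance has been lowered by $g_i$. The last term prices that change. The supremum is finite only if $\diag(\Omega)=x$, so the problem is the convex program
\begin{equation}\label{eq:program}
\min_{\Omega\succ0}\ \big\{\tr(S\Omega)-\log\det\Omega\big\}\quad\text{s.t.}\quad\diag(\Omega)=x .
\end{equation}

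\begin{lemma}\label{lem:kkt}
Program \eqref{eq:program} has a unique solution, which is smooth in $x$. It is the only positive definite matrix with diagonal $x$ whose inverse has the form $S-D_g$.
\end{lemma}

In particular, the solution does not depend on the diagonal of $S$. The matrix $B=I-\Omega D_x^{-1}$ has zero diagonal. Its $i$-th column holds the coefficients for regressing variable $i$ on the others under the corrected covariance matrix $S-D_g$, and the residual variance is $1/x_i$. With
\[
Y=D_x^{-1/2}\Omega D_x^{-1/2},
\]
we have $b_{ij}b_{ji}=Y_{ij}^2$ for $i\ne j$. These squared partial correlations will be our similarities.

Program \eqref{eq:program} is a determinant maximization problem, solvable in polynomial time \citep{VBW1998}. For equal weights it traces the central path of the dual of minimum trace factor analysis. We do not follow that path to its end, and $g$ is not meant to estimate $\Gamma$.

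\subsection{A reweighting algorithm}\label{sec:alg}

Small weights reveal only the strongest factors, which the clusters may share. Large weights can make $Y$ unstable. The right scale differs between variables, and we find it by monitoring a statistic for each one. Set
\[
\theta=\frac{\eta}{10},\quad x_-=\frac{\eta}{12\kappa\lambda},\quad x_+=\frac{6}{\eta^3\lambda},\quad L=\log\frac{x_+}{x_-},\quad \varepsilon=\frac{\theta}{4L},\quad t_*=\Big\lfloor\frac{1-2\theta}{\varepsilon\theta}\Big\rfloor .
\]
Parametrize the weights by $x_i=x_-e^{u_i}$, and let $Y(S,u)$ be the resulting matrix $Y$. Define
\[
\hat T(S,u)=I-\big[Y(S,u)\circ Y(S,u)\big]^{-1},\qquad \hat\rho(S,u)=\hat T(S,u)\one .
\]
The inverse exists by the Schur product theorem. Let $\clip$ denote entrywise projection onto $[0,L]$. Given an estimate $\hat\Sigma$ of $\Sigma$, the algorithm has three steps.
\begin{enumerate}
\item Start from $\hat u^0=0$. For $t=0,\ldots,t_*-1$, update
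\begin{equation}\label{eq:update}
\hat u^{t+1}=\clip\Big((1-\varepsilon)\hat u^t+\tfrac14\big[t\varepsilon\theta\one-\hat\rho(\hat\Sigma,\hat u^t)\big]\Big).
\end{equation}
\item Let $\hat Y=Y(\hat\Sigma,\hat u^{t_*})$. Form the similarity matrix $\vC$ with zero diagonal and off-diagonal entries $\min\{\hat Y_{ij}^2,(\log d)^2/m\}$.
\item As in \citet{NJW2001}, embed the variables by the rows of the matrix of the $K$ leading orthonormal eigenvectors of $\vC$. Join two variables if their rows have cosine greater than $\frac12$, and return the connected components.
\end{enumerate}
The algorithm solves $O(\eta^{-2}\log(\kappa/\eta))$ instances of \eqref{eq:program}. Besides $K$, it needs only values of $\eta,\lambda,\kappa$ for which the assumptions hold. The reweighting is related in spirit to Tyler's estimator \citep{Tyler1987}, radial isotropic position \citep{HM2013} and Lewis weights \citep{CP2015}. Those methods use leverage scores of the points, which here would depend on the unknown $\Gamma$. The statistic $\hat\rho(\Sigma,u)$ does not.

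\section{The Sharp Threshold}\label{sec:theory}

\subsection{Exact recovery above one half}

Write $\Lambda=\log(d\kappa)$ and $\mu=3+40/\alpha$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:size}--\ref{as:fac} hold, $d\ge C$, and $\Lambda^{10\mu}\le m$. With probability at least $1-e^{-c\log^2d}$ over the loadings, the algorithm returns $G$ for every input $\hat\Sigma$ satisfying
\begin{equation}\label{eq:accuracy}
(1-\xi)\Sigma\preceq\hat\Sigma\preceq(1+\xi)\Sigma,\qquad \xi=\frac{\Lambda^{-\mu}}{1+\gamma/\lambda}.
\end{equation}
In particular, let $\hat\Sigma$ be the sample second-moment matrix of
\[
n\ge36\,d\,\Lambda^{2\mu}(1+\gamma/\lambda)^2
\]
independent $N(0,\Sigma)$ observations. Then recovery is exact with probability at least $1-e^{-c\log^2d}-2e^{-d/2}$.
\end{theorem}

The observations enter only through \eqref{eq:accuracy}, so the first statement also covers dependent or non-Gaussian data. It is enough to compute each matrix $Y$ to accuracy $m^{-1/10}$ in spectral norm.

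\subsection{Impossibility below one half}

Let $K\ge2$, let every cluster have $m\geq2$ variables and $r$ factors, and take $s_i=1$ and $\Gamma=\gamma I$. For $\lambda\in(0,\frac12]$, let
\begin{equation}\label{eq:hard}
\Sigma_F=\begin{pmatrix}I_r&(1-\lambda)I_r\\(1-\lambda)I_r&I_r\end{pmatrix}\oplus I_{(K-2)r}.
\end{equation}
Then $\lambda I\preceq\Sigma_F\preceq2I$. We reveal $\Sigma_F$, $\Gamma$ and $G_3,\ldots,G_K$ to the estimator. The remaining $2m$ variables are split uniformly at random into $G_1$ and $G_2$. Labels are compared up to a swap.

\begin{theorem}\label{thm:lower}
In model \eqref{eq:hard}, the following hold for every estimator, randomized or not.
\begin{enumerate}
\item[(a)] Let $r>2m$, $b\in(0,\frac12]$ and $\lambda\le b^2/m$. Even given $\Sigma$, the probability of correctly labeling at least a fraction $\frac12+b$ of the $2m$ variables is at most $(4m+2)e^{-2b^2m}$.
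\item[(b)] Let $r$ be arbitrary and $\gamma>0$. Given $n$ independent $N(0,\Sigma)$ observations, the probability of exact recovery is at most
\[
\frac{nr\lambda^2/\gamma^2+\log2}{\log\big[\binom{2m}{m}/2\big]}.
\]
\end{enumerate}
\end{theorem}

For fixed $b$ and $\lambda=b^2/m$, the model in part (a) has condition number $O(m)$. When $m\ge d^\alpha$ and $d$ is large, it meets every hypothesis of Theorem~\ref{thm:main} except the lower bound on $m_k/d_k$. Hence, for recovery that is uniform over these factor covariance matrices, the statistical and the polynomial-time thresholds both equal $\frac12$. Part (b) shows that $n\gtrsim(\gamma/\lambda)^2$ is necessary when $r\asymp m$. The exponent of $\gamma/\lambda$ in Theorem~\ref{thm:main} is therefore optimal.

\subsection{Where the constant comes from}\label{sec:det}

The analysis compares $\hat T$ with a deterministic matrix. In this subsection $\Sigma_F$ is nonsingular, and its upper bound is relaxed to $\Sigma_F\preceq2\kappa\lambda I$. Appendix~\ref{sec:prelim} reduces the general case to this one.

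Let $P_k$ be the coordinate projection onto the factors of cluster $k$. For $u\in\R^d$ and $i\in G_k$, define
\[
w_k=\sum_{j\in G_k}\frac{x_js_j}{m},\quad p_i=\frac{x_is_i}{mw_k},\quad N=\sum_kw_kP_k,\quad \Theta=N^{-1/2}\Sigma_F^{-1}N^{-1/2},\quad Q=(I+\Theta)^{-1}.
\]
The $p_i$ sum to one in each cluster, and $0\prec Q\prec I$. For $i\in G_k$ and $j\in G_l$, put
\[
\Psi_{kl}=\norm{P_kQP_l}_F^2,\qquad T_{ij}(u)=p_ip_j\Psi_{kl},\qquad \rho_i(u)=\sum_jT_{ij}=p_i\tr(P_kQ^2).
\]
We will show that $\hat T$ is close to $T$ as long as $\max_i\rho_i$ stays below one by a fixed margin. The leading eigenvectors of $T$ reveal the clusters if the $K\times K$ matrix $\Psi$ is well conditioned.

The $k$-th row sum of $\Psi$ is $\sum_{i\in G_k}\rho_i=\tr(P_kQ^2)\le\tr(P_kQ)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:half}
\Psi_{kk}\ge\frac{[\tr(P_kQ)]^2}{d_k}\ge\frac{\sum_{i\in G_k}\rho_i}{d_k}\,\sum_l\Psi_{kl}.
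\end{equation}
If the $\rho_i$ are close to one, the diagonal entry accounts for at least a fraction of about $m_k/d_k$ of its row. For $m_k>d_k/2$ the row is diagonally dominant, \emph{whatever $\Sigma_F$ is}. A similar diagonal dominance argument underlies the coherence threshold $\frac12$ of \citet{SCPW2012}.

The next two lemmas make this precise. Call $u$ \emph{admissible} if $u_i\le L$ and $\rho_i(u)\le1-\theta$ for all $i$, and $p_i\le p_j/\eta$ whenever $i$ and $j$ share a cluster. Let $u^0=0,u^1,\ldots,u^{t_*+1}$ be the deterministic sequence given by \eqref{eq:update} with $\rho$ in place of $\hat\rho$.

\begin{lemma}\label{lem:path}
The vectors $u^0,\ldots,u^{t_*}$ are admissible. For every $i$, either $\rho_i(u^{t_*})\ge1-5\theta$ or $u_i^{t_*}\ge L-1$.
\end{lemma}

Let $v_k\in\R^d$ be the unit vector obtained by restricting $p$ to $G_k$ and normalizing.

\begin{lemma}\label{lem:gap}
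At $u=u^{t_*}$, the matrix $T$ is positive semidefinite with range $\mathrm{span}(v_1,\ldots,v_K)$. Its nonzero eigenvalues lie in $[c,1-\theta]$.
\end{lemma}

To connect $T$ with the data, let $Z=D_x^{1/2}AN^{-1/2}$. Its nonzero entries are independent, and those in row $i$ are $N(0,p_i)$. Put $\nu_i=1-p_i\tr(P_kQ)$ for $i\in G_k$, and define
\begin{equation}\label{eq:Ystar}
Y_*=\big(Z\Theta^{-1}Z^\top+D_\nu\big)^{-1}=\big(D_x^{1/2}(\Sigma-\Gamma)D_x^{1/2}+D_\nu\big)^{-1}.
\end{equation}
This is our candidate for $Y(\Sigma,u)$. Write $J=Y_*\circ Y_*$, $J_0=(I-T)^{-1}$ and $\omega=m^{-1/10}$.

\begin{proposition}\label{prop:rmt}
Fix an admissible $u$ and a vector $y\in\R^d$. For $d\ge C$, the following hold with probability at least $1-e^{-c\log^2d}$.
\begin{enumerate}
\item[(i)] $Y_*$ exists and $0\prec Y_*\preceq CI$.
\item[(ii)] $|(Y_*)_{ii}-1|\le C\omega$ for all $i$, and $|(Y_*)_{ij}|\le(\log d)/\sqrt m$ for all $i\neq j$.
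\item[(iii)] $\norm{J-J_0}_2\le C\omega$ and $\norm{(J-J_0)y}_\infty\le C\omega\norm{y}_\infty$.
\item[(iv)] $\norm{J^{-1}}_\infty\le C$.
\end{enumerate}
\end{proposition}

Deterministic equivalents for Gram matrices of Gaussian mixtures were studied by \citet{BGC2016}. Here the $\nu_i$ may be negative, and the bounds must be uniform in $\Theta$. We obtain both features from the inequalities of \citet{BBvH2023}.

\section{Conclusion}

Half a variable per factor is the threshold for uniform recovery in the multi-factor block model with Gaussian loadings, and a robust nodewise regression attains it. The method uses the average size of dense regression coefficients. It does not need a variable to be a linear combination of its peers.

The result concerns clusters of comparable size with proportionally many factors, observed at least $d$ times. We have not optimized the logarithmic factors or tested the method numerically. It remains open whether the spectral-norm estimator of \citet{WXZ} attains the same threshold, and what happens when $m_k/d_k$ tends to $\frac12$ from above.

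\appendix

\section{Proof of Theorems}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}

Except in the proof of Theorem~\ref{thm:lower}, we take $d$ sufficiently large in terms of $\alpha$ and $\eta$. The Cauchy--Schwarz inequality and Riesz--Thorin interpolation give, for $q\ge2$,
\begin{equation}\label{eq:norms}
\norm{M\circ M'}_\infty\le\norm M_2\norm{M'}_2,\qquad \norm M_q\le\norm M_2^{2/q}\norm M_\infty^{1-2/q}.
\end{equation}
If $M=M^\top$, interpolation also gives $\norm M_q\le\norm M_\infty$ for all $q\geq 1$.

We prove Theorem~\ref{thm:main} for nonsingular $\Sigma_F\preceq2\kappa\lambda I$, with \eqref{eq:accuracy} weakened to
\begin{equation}\label{eq:weak}
\pm(\hat\Sigma-\Sigma)\preceq\xi(\Sigma+\lambda I).
\end{equation}
This suffices. In the general case, replace $\Sigma_F$ by $\Sigma_F+\xi\lambda d^{-2}I$. Since $\E\norm A_F^2\le2d/\eta$, Gaussian concentration gives $\norm A_2\le d$ with probability at least $1-e^{-d}$. On this event, \eqref{eq:accuracy} for the original $\Sigma$ implies \eqref{eq:weak} for the new one.

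If $u$ is admissible, then $c/m\le p_i\le C/m$. Moreover, $u-t\one$ is admissible for $t\ge0$. Indeed, this shift fixes $p$ and replaces $\Theta$ by $e^t\Theta$, which decreases $Q^2$.

For $y\in\mathbb C^d$, write
\[
\langle y\rangle=\sum_k\Big(\sum_{i\in G_k}p_iy_i\Big)P_k .
\]
Then $\norm{\langle y\rangle}_2\le\norm y_\infty$, and $(Ty)_i=p_i\tr(P_kQ\langle y\rangle Q)$ for $i\in G_k$. For every matrix $M$ and $i\in G_k$,
\begin{equation}\label{eq:key}
p_i|\tr(P_kQMQ)|\le p_i\norm{P_kQ}_F^2\norm M_2=\rho_i\norm M_2 .
\end{equation}

We use Gaussian concentration for Lipschitz functions and the following known results.

\begin{fact}\label{fact:free}
Let $H=H_0+W$ be a real symmetric matrix of order $n_0$, with $H_0$ deterministic and $W$ centered Gaussian. Let $\sigma^2=\norm{\E W^2}_2$, and let $v^2$ be the spectral norm of the covariance matrix of the entries of $W$. For $\im z>0$, the equation
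\begin{equation}\label{eq:mde}
\mathcal G^{-1}=H_0-zI-\E[W\mathcal GW]
\end{equation}
has a unique solution $\mathcal G(z)$ with positive definite imaginary part. The function $n_0^{-1}\tr\mathcal G(z)$ is the Stieltjes transform of a probability measure, whose support we denote by $\mathcal S$. Moreover:
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within $C\{\sqrt{v\sigma}(\log n_0)^{3/4}+vt\}$ of $\mathcal S$.
\item[(b)] $\norm{\E(H-zI)^{-1}-\mathcal G(z)}_2\le v^2\sigma^2/(\im z)^5$.
\end{enumerate}
\end{fact}

Here $\mathcal G$ and $\mathcal S$ are the matrix-valued resolvent and the spectrum of the free model of $H$. See \citet{HT2005} for \eqref{eq:mde} and \citet[Theorem~2.1]{HRS2007} for uniqueness. Parts (a) and (b) are Theorems~2.1 and~2.8 of \citet{BBvH2023}, in the arXiv numbering.

\begin{fact}\label{fact:pisier}
Let $g,g'$ be independent standard Gaussian vectors, and let $q\ge1$.
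\begin{enumerate}
\item[(a)] For a smooth Lipschitz map $f$ into a finite-dimensional normed space,
$\E\norm{f(g)-\E f(g)}^q\le(\pi/2)^q\,\E\norm{\mathrm Df(g)[g']}^q$ \citep{Pisier1986}.
\item[(b)] If $M_j\in\mathbb C^{d\times d}$ satisfy $\sum_jM_jM_j^*\preceq\sigma^2I$ and $\sum_jM_j^*M_j\preceq\sigma^2I$, then
$(\E\norm{\sum_jg_jM_j}_2^q)^{1/q}\le C\sigma\sqrt{q+\log d}$. This follows by integrating the tail bound $2de^{-t^2/(2\sigma^2)}$ of \citet{Tropp2012}.
\end{enumerate}
\end{fact}

\subsection{Proof of Lemma \ref{lem:kkt} and a Jacobian identity}

The feasible set of \eqref{eq:program} is nonempty, bounded and convex. The objective is strictly convex and tends to infinity as $\Omega$ becomes singular. Hence there is a unique minimizer, characterized by the Lagrange condition $\Omega^{-1}=S-D_g$. The map $g\mapsto\diag[(S-D_g)^{-1}]$ has Jacobian $\Omega\circ\Omega\succ0$, so $g$ and $\Omega$ are smooth in $x$. \qed

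\medskip
A dot will denote the derivative with respect to $u$ in the direction $\one$, and $\nabla$ the Jacobian with respect to $u$.

\begin{lemma}\label{lem:jac}
We have
\begin{equation}\label{eq:jac}
\nabla\rho=D_\rho-T+\dot T,\qquad \nabla\hat\rho=D_{\hat\rho}-\hat T+\dot{\hat T}.
\end{equation}
Moreover, $\sum_j|(\dot T-T)_{ij}|\le\rho_i$ for every $i$ and $u$.
\end{lemma}

\begin{proof}
Both $T$ and $\hat T$ have entries of the form $-x_ix_j\partial_{x_i}\partial_{x_j}\psi$ for a smooth function $\psi(x)$. For $T$, direct differentiation shows that $\psi=\log\det(\Sigma_F^{-1}+N)$ works. For $\hat T$, let $V(x)$ be the optimal value of \eqref{eq:program}. Its gradient in $x$ is $g$, so its Hessian is $(\Omega\circ\Omega)^{-1}=D_x^{-1}(Y\circ Y)^{-1}D_x^{-1}$. Thus $\psi=V+\sum_i\log x_i$ works.

For any matrix of this form, with subscripts on $\psi$ denoting derivatives in $x$,
\[
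\frac{\partial\rho_i}{\partial u_j}=\delta_{ij}\rho_i+T_{ij}-\sum_ax_ix_jx_a\psi_{ija},\qquad \dot T_{ij}=2T_{ij}-\sum_ax_ix_jx_a\psi_{ija}.
\]
This proves \eqref{eq:jac}. Next, $\dot p=0$ and $\dot Q=Q-Q^2$. For $i\in G_k$ it follows that
\[
[(\dot T-T)y]_i=p_i\tr\big(P_kQ(I-2Q)\langle y\rangle Q\big).
\]
Since $\norm{I-2Q}_2\le1$, inequality \eqref{eq:key} bounds this by $\rho_i\norm y_\infty$ in absolute value.
\end{proof}

The lemma has two consequences. First, $\log\rho_i$ is $2$-Lipschitz in $\norm{\cdot}_\infty$. Second, $\nabla\rho$ is symmetric, and wherever $\max_i\rho_i\le2$,
\begin{equation}\label{eq:contract}
\norm{(1-\varepsilon)I-\tfrac14\nabla\rho}_q\le\max_i\big\{(1-\varepsilon-\tfrac14\rho_i)+\tfrac14\rho_i\big\}=1-\varepsilon,\qquad 1\le q\le\infty .
\end{equation}

\subsection{Proof of Lemma \ref{lem:path}}

Write $\tau_t=t\varepsilon\theta$ and $h_t(u)=(1-\varepsilon)u+\frac14[\tau_t\one-\rho(u)]$, so that $u^{t+1}=\clip h_t(u^t)$. We prove by induction that, for $t\le t_*$,
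\begin{equation}\label{eq:induct}
\norm{u^{t+1}-u^t}_\infty\le\theta/4,\qquad \max_i\rho_i(u^t)\le1-\theta .
\end{equation}
The first inequality holds for $t=0$ because $u^1=0$. Suppose it holds at time $t$. If $u_i^{t+1}>0$, then $u_i^{t+1}\le h_t(u^t)_i$, so
\[
-\theta/4\le-\varepsilon u_i^t+\tfrac14[\tau_t-\rho_i(u^t)].
\]
Hence $\rho_i(u^t)\le\tau_t+\theta\le1-\theta$. If $u_i^{t+1}=0$, then $u_i^t\le\theta/4$. Using $Q^2\preceq\Theta^{-1}$, we get for $i\in G_k$
\[
\rho_i(u^t)\le\frac{x_is_i}{m}\tr(P_k\Sigma_F)\le x_-e^{\theta/4}\cdot2\kappa\lambda\cdot\frac2\eta\le\frac12 .
\]
So the second inequality in \eqref{eq:induct} holds at time $t$. On the segment from $u^t$ to $u^{t+1}$ we then have $\rho_i\le e^{\theta/2}\le2$. By \eqref{eq:contract},
\[
\norm{u^{t+2}-u^{t+1}}_\infty\le(1-\varepsilon)\theta/4+\varepsilon\theta/4=\theta/4,
\]
which completes the induction.

Now let $i,j$ share a cluster, with $b=\log(s_i/s_j)\ge0$. We claim that $f_t=u_j^t-u_i^t$ stays in $[0,b]$. This holds at $t=0$. If it holds at time $t$, then $\rho_j=\rho_ie^{-(b-f_t)}$, and so $0\le\rho_i-\rho_j\le b-f_t$. Therefore
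\[
h_t(u^t)_j-h_t(u^t)_i=(1-\varepsilon)f_t+\tfrac14(\rho_i-\rho_j)\in[0,b].
\]
Clipping is monotone and $1$-Lipschitz, so $f_{t+1}\in[0,b]$. Thus $p_i/p_j=e^{b-f_t}\in[1,1/\eta]$, and $u^t$ is admissible.

Finally, suppose $u_i^{t_*}<L-1$. Then $u_i^{t_*+1}<L$, so $h_{t_*}(u^{t_*})_i\le u_i^{t_*+1}\le u_i^{t_*}+\theta/4$. Rearranging gives $\rho_i(u^{t_*})\ge\tau_{t_*}-4\varepsilon L-\theta\ge1-5\theta$. \qed

\subsection{Proof of Lemma \ref{lem:gap}}

For $y\in\R^K$, let $M_y=\sum_ky_kP_k$. Then
\[
y^\top\Psi y=\tr(QM_yQM_y)=\norm{Q^{1/2}M_yQ^{1/2}}_F^2 .
\]
Hence $|y|_\Psi=(y^\top\Psi y)^{1/2}$ is a seminorm, and $|y|_\Psi\le C\sqrt m\norm y_2$. Let $\mathcal A$ be the set of $k$ such that $\rho_i\ge1-5\theta$ for all $i\in G_k$, and let $\mathcal B$ be its complement. Split $y=y_{\mathcal A}+y_{\mathcal B}$ accordingly.

For $k\in\mathcal A$,
\[
\sum_l\Psi_{kl}=\sum_{i\in G_k}\rho_i\ge(1-\tfrac\eta2)(\tfrac12+\eta)d_k\ge\tfrac{1+\eta}2d_k .
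\]
By \eqref{eq:half}, $\Psi_{kk}-\sum_{l\ne k}\Psi_{kl}\ge\eta\sum_l\Psi_{kl}\ge cm$. Gershgorin's theorem gives $|y_{\mathcal A}|_\Psi\ge c\sqrt m\norm{y_{\mathcal A}}_2$.

For $k\in\mathcal B$, Lemma~\ref{lem:path} provides $i\in G_k$ with $x_i\ge x_+/e$. By admissibility,
\[
w_k\ge\frac{m_k}{m}\,\eta x_is_i\ge\frac{\eta^3x_+}{2e}\ge\frac1\lambda .
\]
Let $E$ be the block diagonal projection with blocks $E_k$ for $k\in\mathcal B$ and zero otherwise. Assumption~\ref{as:fac} gives $\Theta^{-1}\succeq E$. Since $t\mapsto t/(1+t)$ is operator monotone, $Q\succeq E/2$. Applying this to each copy of $Q$ in turn,
\[
|y|_\Psi^2\ge\tfrac14\tr(EM_yEM_y)\ge\tfrac14\eta m\norm{y_{\mathcal B}}_2^2 .
\]
It follows that $c\sqrt m\norm{y_{\mathcal A}}_2\le|y|_\Psi+|y_{\mathcal B}|_\Psi\le C|y|_\Psi$. Therefore $\Psi\succeq cmI$.

Let $\pi_k^2=\sum_{i\in G_k}p_i^2\ge1/m_k$. Then $T=\sum_{k,l}\pi_k\pi_l\Psi_{kl}v_kv_l^\top$, which gives the range and the lower bound on the eigenvalues. The upper bound follows from $\norm T_2\le\norm T_\infty\le1-\theta$. \qed

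\subsection{Proof of Proposition \ref{prop:rmt}}

Consider the linearization
\[
H=\begin{pmatrix}D_\nu&Z\\Z^\top&-\Theta\end{pmatrix}.
\]
Its order is at most $3d$. When it is invertible, $Y_*$ is the upper left block of $H^{-1}$. In Fact~\ref{fact:free} we have $\sigma\le C$ and $v^2\le C/m$. As a function of the underlying standard Gaussian variables, $H$ is $C/\sqrt m$-Lipschitz in Frobenius norm. Below, $k$ always denotes the cluster of $i$.

\paragraph{Step 1: the deterministic equation.} We solve \eqref{eq:mde} with $\nu$ replaced by $\nu+y$. A matrix $\mathcal G=D_a\oplus(-M)$ is a solution if
\[
M=M(a):=(\Theta+zI+\langle a\rangle)^{-1},\qquad a_i=\Phi_i(a):=\frac1{1+f_i(a)},
\]
where $f_i(a)=y_i-z+p_i\tr[P_k(M(a)-Q)]$. For $y=0$ and $z=0$, the vector $a=\one$ is a fixed point of $\Phi$.

Let $r_0=\theta/16$ and $r_1=\theta r_0/16$. Consider complex arguments with $\norm{a-\one}_\infty\le r_0$, $\norm y_\infty\le r_1$ and $|z|\le r_1$. Put $\Delta_a=zI+\langle a-\one\rangle$, so that $\norm{\Delta_a}_2\le r_0+r_1\le2r_0$. Then
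\begin{align*}
M(a)-Q&=-Q(I+\Delta_aQ)^{-1}\Delta_aQ,\\
M(a)-M(a')&=-Q(I+\Delta_aQ)^{-1}\langle a-a'\rangle(I+Q\Delta_{a'})^{-1}Q .
\end{align*}
By \eqref{eq:key} and $\rho_i\le1-\theta$,
\[
|f_i(a)|\le2r_1+\frac{(1-\theta)(r_0+r_1)}{1-2r_0}\le(1-\tfrac\theta2)r_0,\qquad
|f_i(a)-f_i(a')|\le\frac{1-\theta}{(1-2r_0)^2}\norm{a-a'}_\infty .
\]
So $\Phi$ maps the ball $\norm{a-\one}_\infty\le r_0$ into itself, with Lipschitz constant at most $(1-\theta)/(1-6r_0)<1$. Its fixed point $a(y,z)$ is the uniform limit of the iterates from $\one$. It is therefore holomorphic, and real for real $(y,z)$. By Cauchy's estimates, its first and second derivatives are bounded by $C$ on the polydisc of radius $r_1/2$. Differentiating the fixed point equation gives
\begin{equation}\label{eq:deriv}
\frac{d}{dt}a(ty,0)\Big|_{t=0}=-(I-T)^{-1}y=-J_0y .
\end{equation}

Let $y$ be real and $\im z>0$. If all $\im a_i\ge0$, then $\im M(a)\prec0$, and hence all $\im\Phi_i(a)>0$. Thus our solution has positive definite imaginary part and equals $\mathcal G(z)$. For $y=0$ it extends holomorphically across $(-r_1,r_1)$ with real values. Stieltjes inversion shows that $\mathcal S\cap(-r_1,r_1)=\emptyset$.

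\paragraph{Step 2: positivity.} For $0\le t\le t_0:=\max_ip_id_k$, let $H(t)$ be the matrix obtained by replacing $\Theta$ with $\Theta+tI$, also in the definitions of $Q$ and $\nu$. This decreases $Q^2$, so Step 1 applies to each $H(t)$. We have $t_0\le C$, and $t\mapsto H(t)$ is $C$-Lipschitz in spectral norm.

Apply Fact~\ref{fact:free}(a) on a sufficiently fine net of $[0,t_0]$ of constant size. With probability at least $1-Ce^{-\log^2d}$, no $H(t)$ with $t\in[0,t_0]$ has an eigenvalue in $(-r_1/2,r_1/2)$. Call this event $\mathcal H$.

At $t=t_0$ all $\nu_i$ are positive, so $H(t_0)$ has exactly $d$ positive eigenvalues. On $\mathcal H$, the same holds for $H$ by continuity. Since $-\Theta\prec0$, its Schur complement $D_\nu+Z\Theta^{-1}Z^\top$ is positive definite. Also $\norm{Y_*}_2\le\norm{H^{-1}}_2\le2/r_1$. This proves (i).

\paragraph{Step 3: entries.} Let $\varphi(s)=1/s$ for $|s|\ge r_1/2$, extended linearly in between. A Lipschitz function is Lipschitz on symmetric matrices in Frobenius norm, with the same constant. Hence $\varphi(H)_{ij}$ is a $C/\sqrt m$-Lipschitz function of standard Gaussian variables. For distinct $i,j\le d$ it has mean zero, since changing the sign of row $i$ of $Z$ changes its sign. On $\mathcal H$ it equals $(Y_*)_{ij}$. Gaussian concentration and a union bound give the off-diagonal part of (ii).

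Let $R$ be the upper left block of $(H-\mathrm i\omega I)^{-1}$. It is complex symmetric, with $\norm R_2\le1/\omega$. On $\mathcal H$, the resolvent identity and \eqref{eq:norms} give
\begin{equation}\label{eq:RY}
\norm{R-Y_*}_2+\norm{R\circ R-J}_\infty\le C\omega .
\end{equation}
The error in Fact~\ref{fact:free}(b) is at most $C/(m\omega^5)=C\omega^5$. Thus $\E R_{ii}=a_i(0,\mathrm i\omega)+O(\omega^5)=1+O(\omega)$. Since $R_{ii}$ is $C\omega^{-2}m^{-1/2}$-Lipschitz, concentration completes the proof of (ii).

\paragraph{Step 4: the mean of $R\circ R$.} Fix a real $y$ with $\norm y_\infty\le1$, and let $t=\omega^4$. Let $R'$ be defined like $R$, with $\nu+ty$ in place of $\nu$. The resolvent expansion gives
\[
R'_{ii}=R_{ii}-t[(R\circ R)y]_i+O(t^2\omega^{-3}).
\]
Taking expectations and using Fact~\ref{fact:free}(b) and \eqref{eq:deriv},
\[
\E[(R\circ R)y]_i=\frac{a_i(0,\mathrm i\omega)-a_i(ty,\mathrm i\omega)}t+O\Big(\frac{\omega^5}t+\frac t{\omega^3}\Big)=(J_0y)_i+O(\omega).
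\]
This is uniform in $i$ and $y$, so
\begin{equation}\label{eq:mean}
\norm{\E(R\circ R)-J_0}_2\le\norm{\E(R\circ R)-J_0}_\infty\le C\omega .
\end{equation}
For fixed $y$, the quantity $[(R\circ R)y]_i=(RD_yR)_{ii}$ is $C\omega^{-3}m^{-1/2}$-Lipschitz. It deviates from its mean by more than $\omega$ with probability at most $4e^{-cm^{1/5}}$. Together with \eqref{eq:RY} and \eqref{eq:mean}, this proves the second part of (iii).

\paragraph{Step 5: spectral norm.} Let $V$ consist of the first $d$ rows of $(H-\mathrm i\omega I)^{-1}$. Let $V_a$ be the diagonal matrix formed from its $a$-th column. Then $\sum_aV_aV_a^*\preceq\omega^{-2}I$. The derivative of $R\circ R$ in a direction $g'$ of the standard Gaussian variables is $-2(\mathcal M+\mathcal M^\top)$, where
\[
\mathcal M=\sum_{(i,b)}g'_{ib}\sqrt{p_i}\,V_iRV_b .
\]
The sum is over variables $i$ and factor coordinates $b$ of the same cluster. Extending it to all pairs,
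\[
\sum_{(i,b)}p_iV_iRV_bV_b^*R^*V_i^*\preceq\frac C{m\omega^6}I=C\omega^4I .
\]
The same bound holds with the adjoints on the left. Apply Fact~\ref{fact:pisier} with $q=\log^2d$, and then Markov's inequality. With probability at least $1-e^{-\log^2d}$,
\[
\norm{R\circ R-\E(R\circ R)}_2\le C\omega^2\log d\le\omega .
\]
With \eqref{eq:RY} and \eqref{eq:mean}, this completes the proof of (iii).

\paragraph{Step 6: the inverse.} We have $\norm J_\infty\le C$ and $\norm{J_0}_\infty\le1/\theta$. By (iii) and \eqref{eq:norms}, $\norm{J-J_0}_q\le C\omega^{2/q}$ for $q\ge2$. Take $q=c\log m$, with $c$ so small that this is at most $\frac14$. Since $\norm{J_0^{-1}}_q=\norm{I-T}_q\le2$, a Neumann series gives $\norm{J^{-1}}_q\le4$. Finally, $\norm{J^{-1}}_\infty\le4d^{1/q}\le C$, because $m\ge d^\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Proposition~\ref{prop:rmt} concerns deterministic weights, whereas the algorithm chooses its weights from the data. We show that the two sequences of weights stay close.

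Work on the event that the proposition holds at $u^t$ and $u^t-\sqrt\omega\,\one$ for all $t\le t_*$, with $y$ ranging over the corresponding vectors $\one-\rho,v_1,\ldots,v_K$. These points are admissible by Lemma~\ref{lem:path}. Since $t_*\le C\Lambda\le d$, the event has probability at least $1-e^{-c\log^2d}$. The rest of the argument is deterministic. Fix $\hat\Sigma$ satisfying \eqref{eq:weak}, and note that $\omega\le\Lambda^{-\mu}$.

\begin{lemma}\label{lem:local}
Let $u=u^t$ with $t\le t_*$. There is a matrix $\Xi$ with $\norm\Xi_2\le C\sqrt\omega$ and $\norm\Xi_\infty\le C$ such that, whenever $\norm\Delta_\infty\le c$,
\begin{align}
\norm{Y(\hat\Sigma,u+\Delta)-Y_*}_2&\le C(\norm\Delta_\infty+\Lambda^{-\mu}),\label{eq:Yclose}\\
\norm{\hat\rho(\hat\Sigma,u+\Delta)-\rho(u)-[\nabla\rho(u)+\Xi]\Delta}_\infty&\le C(\norm\Delta_\infty^2+\Lambda^{-\mu}).\label{eq:linear}
\end{align}
\end{lemma}

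\begin{proof}
Here $x$, $Y_*$ and $J$ are evaluated at $u$. Parametrize a symmetric input $S$ by
\[
\mathcal E=Y_*^{1/2}D_x^{1/2}(S-\Sigma)D_x^{1/2}Y_*^{1/2}.
\]
By \eqref{eq:Ystar}, $D_x^{1/2}(\Sigma+\lambda I)D_x^{1/2}=Y_*^{-1}-D_\nu+D_x(\Gamma+\lambda I)$. Also $|\nu_i|\le C$ and $x_i\le C/\lambda$. For $S=\hat\Sigma$, condition \eqref{eq:weak} therefore gives
\begin{equation}\label{eq:Esmall}
\norm{\mathcal E}_2\le C\xi(1+\gamma/\lambda)=C\Lambda^{-\mu}.
\end{equation}

For small $h\in\mathbb C^d$ and small complex symmetric $\mathcal E$, let
\[
\mathcal F(h,\mathcal E)=Y_*^{1/2}\big(I+\mathcal E-Y_*^{1/2}D_hY_*^{1/2}\big)^{-1}Y_*^{1/2}.
\]
Then $\norm{\mathcal F-Y_*}_2\le C(\norm h_\infty+\norm{\mathcal E}_2)$, and the Jacobian of $h\mapsto\diag\mathcal F$ is $\mathcal F\circ\mathcal F$. Consider the map
\[
h\longmapsto h-J^{-1}\big[\diag\mathcal F(h,\mathcal E)-e^\Delta\big],
\]
with the exponential taken entrywise. By \eqref{eq:norms} and parts (i), (ii) and (iv) of Proposition~\ref{prop:rmt}, it is a $\frac12$-contraction of an $\ell_\infty$ ball of constant radius whenever $\norm\Delta_\infty+\norm{\mathcal E}_2\le c$. Its fixed point is holomorphic in $(\Delta,\mathcal E)$ and satisfies
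\[
\norm h_\infty\le C(\omega+\norm\Delta_\infty+\norm{\mathcal E}_2).
\]
For real arguments, $\mathcal F$ is then positive definite with diagonal $e^\Delta$. Its inverse agrees with $D_x^{1/2}SD_x^{1/2}$ off the diagonal. Lemma~\ref{lem:kkt} gives
\[
Y(S,u+\Delta)=D_{e^{-\Delta/2}}\,\mathcal F\,D_{e^{-\Delta/2}} .
\]
This proves \eqref{eq:Yclose}, and also $\norm{Y(\Sigma,u)-Y_*}_2\le C\omega$.

After decreasing $c$, inequality \eqref{eq:norms} and part (iv) show that $\hat T(S,u+\Delta)$ extends holomorphically to this ball, with $\norm{\hat T}_\infty\le C$. By Cauchy's estimates, its first and second derivatives in $(\Delta,\mathcal E)$ are bounded by $C$ in the norm $\norm\cdot_\infty$ on the ball of half the radius.

At the center, $\norm{\hat T(\Sigma,u)-(I-J^{-1})}_\infty\le C\omega$, and
\[
(I-J^{-1})-T=J^{-1}(J-J_0)(I-T).
\]
Since $(I-T)\one=\one-\rho$, parts (iii) and (iv) yield
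\begin{equation}\label{eq:center}
\norm{\hat T(\Sigma,u)-T(u)}_2\le C\omega,\qquad \norm{\hat\rho(\Sigma,u)-\rho(u)}_\infty\le C\omega .
\end{equation}
The same argument gives \eqref{eq:center} at $u-\sqrt\omega\,\one$. We also have $\norm{\ddot T}_\infty\le C$ between these two points, because $Q,\dot Q,\ddot Q$ are bounded and $p_id_k\le C$. A finite difference with step $\sqrt\omega$ now shows that $\norm{\dot{\hat T}(\Sigma,u)-\dot T(u)}_2\le C\sqrt\omega$.

Put $\Xi=\nabla\hat\rho(\Sigma,u)-\nabla\rho(u)$. By \eqref{eq:jac}, $\norm\Xi_2\le C\sqrt\omega$. Both Jacobians are bounded in $\norm\cdot_\infty$. Taylor's theorem, with \eqref{eq:Esmall} and \eqref{eq:center}, gives \eqref{eq:linear}.
\end{proof}

An additional numerical error of size $\omega$ in $Y$ changes $\hat\rho$ by $O(\omega)$ in $\ell_\infty$, so the lemma also covers inexact solutions of \eqref{eq:program}.

\paragraph{Tracking the weights.} The matrix $\Xi$ need not be small in $\norm\cdot_\infty$, so we use an intermediate norm. Define $q$ by $\omega^{1/q}=\Lambda^{-2}$. Then $q\ge2$ and $d^{1/q}\le\Lambda^{20/\alpha}$. Since $\varepsilon\ge c/\Lambda$, inequality \eqref{eq:norms} gives $\norm\Xi_q\le C\Lambda^{-2}\le\varepsilon$.

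Let $\Delta^t=\hat u^t-u^t$. Clipping does not increase $\ell_q$ distances. As long as $\norm{\Delta^t}_q\le c$, inequalities \eqref{eq:contract} and \eqref{eq:linear} imply
\[
\norm{\Delta^{t+1}}_q\le(1-\tfrac34\varepsilon)\norm{\Delta^t}_q+C_1\Lambda^{20/\alpha}\big(\norm{\Delta^t}_q^2+\Lambda^{-\mu}\big)
\]
for a constant $C_1\geq1$. Set $\delta=2C_1\Lambda^{20/\alpha-\mu}/\varepsilon$. Our choice of $\mu$ ensures that
\[
C_1\Lambda^{20/\alpha}\delta=2C_1^2\Lambda^{-3}/\varepsilon\le\varepsilon/4,\qquad \Lambda^{-\mu}\le\delta\le\Lambda^{-20}.
\]
Starting from $\Delta^0=0$, induction gives $\norm{\Delta^t}_\infty\le\norm{\Delta^t}_q\le\delta$ for all $t\le t_*$.

\paragraph{Spectral clustering.} From now on, $Y_*$, $J$, $T$ and $v_k$ are evaluated at $u^{t_*}$. By \eqref{eq:Yclose}, $\norm{\hat Y-Y_*}_2\le C\delta$. By Proposition~\ref{prop:rmt}(ii), the off-diagonal entries of $J$ do not exceed the truncation level in $\vC$. Hence \eqref{eq:norms} gives $\norm{\vC-(J-I)}_\infty\le C\delta$. With $\Pi=J_0-I$, part (iii) implies
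\[
\norm{\vC-\Pi}_2\le C\delta,\qquad \norm{(\vC-\Pi)v_k}_\infty\le\frac{C\delta}{\sqrt m},\qquad \norm\vC_\infty+\norm\Pi_\infty\le C .
\]
Let $P=\sum_kv_kv_k^\top$. By Lemma~\ref{lem:gap}, $\Pi$ has the same range as $P$, and its nonzero eigenvalues lie in $[c,1/\theta]$.

Let $\hat P$ project onto the $K$ leading eigenvectors of $\vC$. Let $\vC^\dagger$ be the inverse of $\vC$ on that space, extended by zero, and let $\Pi^\dagger$ be the pseudoinverse of $\Pi$. Both are Cauchy integrals of $z^{-1}$ times a resolvent, over a fixed contour that encloses $[c,1/\theta]$ but not zero. Hence $\norm{\vC^\dagger-\Pi^\dagger}_2\le C\delta$. Now write
\[
e_i^\top(\hat P-P)=e_i^\top\vC(\vC^\dagger-\Pi^\dagger)+e_i^\top(\vC-\Pi)P\Pi^\dagger .
\]
The truncation gives $\norm{\vC e_i}_2^2\le C(\log d)^2/m$. The $v_k$ have disjoint supports and entries at most $C/\sqrt m$, so
\[
\norm{P(\vC-\Pi)e_i}_2^2=\sum_k\big[(\vC-\Pi)v_k\big]_i^2\le\frac{C\delta}{\sqrt m}\cdot\frac{C\norm{\vC-\Pi}_\infty}{\sqrt m}\le\frac{C\delta}m .
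\]
Consequently, uniformly in $i$,
\[
\norm{(\hat P-P)e_i}_2\le\frac{C(\delta\log d+\sqrt\delta)}{\sqrt m}=o(m^{-1/2}).
\]
For $i\in G_k$ we have $Pe_i=(v_k)_iv_k$, with $(v_k)_i\ge c/\sqrt m$. Thus $\hat Pe_i/\norm{\hat Pe_i}_2$ is within $o(1)$ of $v_k$. The vectors $\hat Pe_i$ have the same inner products as the rows of the eigenvector matrix. Their cosines are $1-o(1)$ within clusters and $o(1)$ between clusters, so the algorithm returns $G$.

\paragraph{Gaussian observations.} With probability at least $1-2e^{-d/2}$, the singular values of an $n\times d$ standard Gaussian matrix lie within $2\sqrt d$ of $\sqrt n$ \citep{DS2001}. For $n\ge4d$ this gives $\pm(\hat\Sigma-\Sigma)\preceq6\sqrt{d/n}\,\Sigma$. The stated sample size therefore implies \eqref{eq:accuracy}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The other clusters carry no information about the split, so we may take $K=2$. Let $W=(\beta_i^\top\beta_j)_{i,j\le2m}$. Its law $\mathbb P_0$ does not depend on the split. The matrix $W_G=\Sigma-\Gamma$ is obtained from $W$ by multiplying the entries between $G_1$ and $G_2$ by $1-\lambda$.

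\paragraph{Part (a).} Since $r\ge2m+1$, the matrix $W$ has the Wishart density
\[
f(W)\propto(\det W)^{(r-2m-1)/2}e^{-m\tr(W)/2},\qquad W\succ0,
\]
and the exponent of the determinant is nonnegative. Let $O$ be diagonal, with entries $1$ on $G_1$ and $-1$ on $G_2$. Then
\[
W_G=(1-\tfrac\lambda2)W+\tfrac\lambda2OWO .
\]
Thus $\tr W_G=\tr W$, and $\det W_G\ge\det W$ by concavity of $\log\det$. Hence $f(W)\le f(W_G)$. The linear map $W\mapsto W_G$ has determinant $(1-\lambda)^{m^2}$. By a change of variables, the law $\mathbb P_G$ of $W_G$ satisfies
\[
\mathbb P_G\le(1-\lambda)^{-m^2}\,\mathbb P_0\le e^{2b^2m}\,\mathbb P_0 .
\]
If the input is drawn from $\mathbb P_0$, the estimated labels are independent of the split. A uniform balanced labeling consists of $2m$ independent signs, conditioned on an event of probability at least $1/(2m+1)$. By Hoeffding's inequality, the fraction of agreements differs from $\frac12$ by $b$ or more with probability at most $(4m+2)e^{-4b^2m}$. Multiplying by $e^{2b^2m}$ proves the claim.

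\paragraph{Part (b).} Condition on the loadings, and let $\Sigma_0=W+\gamma I$. Bounding the Kullback--Leibler divergence by its symmetrization,
\[
\mathrm{KL}\big(N(0,\Sigma)\,\Vert\,N(0,\Sigma_0)\big)\le\tfrac12\tr\big[\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}(\Sigma-\Sigma_0)\big]\le\frac{\norm{W_G-W}_F^2}{2\gamma^2}.
\]
We have $\E\norm{W_G-W}_F^2=2\lambda^2r$. By joint convexity, the law of the $n$ observations under each split is within divergence $nr\lambda^2/\gamma^2$ of one common law. Fano's inequality for the $\binom{2m}m/2$ splits completes the proof. \qed

\end{document}
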